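# Solving a relaxation of a quadratic facility location model by radicals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schmitt and Singh give an analytical lower bound for a quadratic facility location model. They replace all discounting factors of a user by the largest one, after which a relaxation has a closed-form solution. We ask whether this loss of data is necessary for a formula, meaning a finite program of arithmetic operations, comparisons and root extractions. We show that it is not. For $m$ facilities and arbitrary discounting factors, the perspective relaxation without the user–facility linking constraints is solved exactly by a formula of polynomial length with $m-1$ square roots. If fewer than $m$ facilities may open and there are at least $m$ users, no formula uses fewer roots. With the linking constraints restored, no formula of any length exists, already for six users and six facilities. Our main tool is a strongly polynomial algorithm for minimizing a separable convex quadratic function subject to $v_k\ge\gamma_{k,l}v_l$ and $0\le v_k\le h_k$, with arbitrary positive $\gamma$ and $h$. The polynomials have high degree, and we claim no practical speed.

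*Keywords:* analytical bounds, facility location, perspective relaxation, strongly polynomial algorithms, generalized flows, solvability by radicals

## 1. Introduction

Our subject is the following model of Schmitt and Singh [14]:

$$z^*=\min_{x,y,u}\ \sum_{j\in J}C_j(1-u_j)^2 \tag{1a}$$

$$\text{s.t.}\quad C_ju_j=\sum_{i\in I}U_iP_{i,j}x_{i,j}\le C_j\qquad\forall j\in J \tag{1b}$$

$$\sum_{j\in J}y_j\le B \tag{1c}$$

$$\sum_{j\in J}x_{i,j}=1\qquad\forall i\in I \tag{1d}$$

$$x_{i,j}\le y_j\qquad\forall i\in I,\ j\in J \tag{1e}$$

$$x_{i,j},\,y_j\in\{0,1\}\qquad\forall i\in I,\ j\in J. \tag{1f}$$

User $i$ has demand $U_i>0$, facility $j$ has capacity $C_j>0$, and $P_{i,j}\in(0,1)$ discounts the demand that $i$ brings to $j$. The variables $y$ open at most $B$ of the $m=|J|$ facilities, where $B\in\{1,\dots,m\}$. The variables $x$ assign the users, and the *linking constraints* (1e) admit only open facilities. The problem is NP-hard [12].

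Write $w_{i,j}=U_iP_{i,j}$, $D=\sum_i\max_jw_{i,j}$ and $C(S)=\sum_{j\in S}C_j$, and let $J_L$ consist of the $B$ largest facilities. In [13], Schmitt and Singh derive the lower bound

$$\underline z=C(J)+\min\Big\{\frac{D^2}{C(J_L)}-2D,\ -D\Big\}. \tag{2}$$

They call it analytical because it is given by a formula and needs no numerical solution of a model. It retains just one entry from each row of $P$. Singh [15] likewise identifies special regimes in which a relaxation has a closed form. Must the remaining entries be discarded, or does a relaxation that keeps all of $P$ also have a formula?

To make this precise, fix $|I|$, $m$ and $B$. A *formula* is a finite computation tree on the data and real constants. Its steps are $+,-,\times,\div$, comparisons, and extractions of real roots of any order. Its *length* is the largest number of steps taken on an input. Thus, (2) is a formula of polynomial length, with comparisons for its maxima and its sorting. A method that only converges, or whose number of steps grows with the precision of the data, is not a formula.

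We answer the question for the perspective relaxation [7] of model (1). Without constraints (1e), its value is at least (2) and has a formula of polynomial length with $m-1$ square roots. This number of roots is optimal when $B<m\le|I|$. With constraints (1e), its value has no formula at all for $|I|=m=6$ and $B=4$.

The difficulty is present even for $B=m$, when the relaxation is a quadratic flow problem with arbitrary gains $w_{i,j}$. Such problems can be solved to accuracy $\varepsilon$ in time that depends on $\varepsilon$ and on the size of the data [16]. Strongly polynomial algorithms, whose operation counts depend on the dimensions alone, exist for separable convex quadratic flows without gains [17]. They were recently extended to constraint matrices with entries of polynomially bounded encoding length [5]. For arbitrary gains, they exist for linear objectives [6, 10, 18]. To our knowledge, none of the known algorithms covers both a quadratic objective and arbitrary gains.

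We borrow several ideas. Contracting arcs with large flow goes back to Orlin [11] and, with gains, to Végh [18]. Keeping an integral flow on tight arcs while the prices change is due to Olver and Végh [10], and parametric search is due to Megiddo [9]. Our dual expression and its square roots follow the pattern of the $k$-support norm [2]. Bajaj [3] used Galois theory to rule out formulas for the Weber location problem. Our additional ingredient is a comparison between runs with different flow units (Lemmas 4 and 5), which handles the non-monotone node demands of a quadratic objective.

Section 2 introduces the relaxation, and Section 3 constructs its formula. Section 4 proves the two impossibility results, and Section 5 concludes.

## 2. A Stronger Lower Bound

Consider the following convex model, with the convention $0/0=0$:

$$z_R=\min_{x,y,\ell}\ \sum_{j\in J}\Big(C_j-2\ell_j+\frac{\ell_j^2}{C_jy_j}\Big) \tag{3a}$$

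$$\text{s.t.}\quad \ell_j=\sum_{i\in I}w_{i,j}x_{i,j}\le C_jy_j\qquad\forall j\in J \tag{3b}$$

$$\sum_{j\in J}y_j\le B,\qquad \sum_{j\in J}x_{i,j}\le1\quad\forall i\in I \tag{3c}$$

$$x\ge0,\qquad 0\le y\le1. \tag{3d}$$

Let $z_R^+$ be its value after adding constraints (1e). Let $\operatorname{top}_B$ denote the sum of the $B$ largest entries of a vector, and define

$$\Psi(v)=C(J)-\operatorname{top}_B\big(C_j(1-v_j)^2\big)_{j\in J}-2\sum_{i\in I}\max_{j\in J}w_{i,j}v_j. \tag{4}$$

**Lemma 1.** *We have $z_R=\max_{v\in[0,1]^J}\Psi(v)$ and $\underline z\le z_R\le z_R^+\le z^*$. If $D\le C(J_L)$, then every optimal solution of model (3) satisfies (1d). If, in addition, $P_{i,j}$ does not depend on $j$, then $z_R=\underline z$.*

*Proof.* The maximum of $-C_jy_j(1-v_j)^2-2v_j\ell_j$ over $v_j\in[0,1]$ is $-2\ell_j+\ell_j^2/(C_jy_j)$ if $\ell_j\le C_jy_j$. Otherwise it is $-C_jy_j$, which is also the value after scaling column $j$ of $x$ down to $\ell_j=C_jy_j$. Hence

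$$z_R=\min_{(x,y):\,(3c),(3d)}\ \max_{v\in[0,1]^J}\Big\{C(J)-\sum_jC_jy_j(1-v_j)^2-2\sum_{i,j}w_{i,j}v_jx_{i,j}\Big\}.$$

The expression is linear in $(x,y)$ and concave in $v$, and both domains are compact and convex. Exchanging the minimum and maximum gives the first claim.

Take $v_j=1-\min\{1,D/C(J_L)\}$ for all $j$. Then $\Psi(v)$ equals $C(J)-2D+D^2/C(J_L)$ if $D\le C(J_L)$, and $C(J)-C(J_L)>C(J)-D$ otherwise. So $\underline z\le z_R$. A feasible solution of model (1) satisfies (3b)–(3d) and (1e) with the same objective value, which gives the remaining inequalities.

Suppose an optimal solution does not fully assign user $i$. Then $\ell_j=C_jy_j$ for all $j$, since otherwise increasing $x_{i,j}$ improves it. The objective is therefore $C(J)-\sum_jC_jy_j$. If $\sum_jC_jy_j<C(J_L)$, move $y$ slightly towards the indicator vector of $J_L$, and maintain $\ell_j=C_jy_j$ by scaling columns down or by using $i$. This again improves the objective. Thus $C(J_L)=\sum_j\ell_j<D$.

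For the last claim, open $J_L$ and set $x_{i,j}=C_j/C(J_L)$ for $j\in J_L$. This solution has value $\underline z$. □

The improvement over (2) can close almost the whole gap. Take two users and two facilities with $B=2$, $C=(1,1)$, $U_i=2$ and $P_{i,\cdot}=(1/2,\varepsilon/2)$, where $0<\varepsilon<1$. Then $\underline z=0$ and $z^*=(1-\varepsilon)^2$. The vector $v=(\varepsilon t,t)$ with $t=(1-\varepsilon)/(1+\varepsilon^2)$ gives $z_R\ge z^*/(1+\varepsilon^2)$.

## 3. An Exact Formula

We first solve an auxiliary model on a directed graph $(V,E)$ with $N$ nodes and no loops or parallel arcs:

$$\Phi^*=\min_v\ \Phi(v),\qquad \Phi(v)=\sum_{k\in V}(a_kv_k^2-2b_kv_k) \tag{5a}$$

$$\text{s.t.}\quad v_k\ge\gamma_{k,l}v_l\qquad\forall(k,l)\in E \tag{5b}$$

$$0\le v_k\le h_k\qquad\forall k\in V. \tag{5c}$$

Here $a_k\ge0$, $b_k\in\mathbb R$, $\gamma_{k,l}>0$ and $h_k>0$. Any node reachable from a cycle whose gains have product greater than one must have $v_k=0$. We find these nodes with the Bellman–Ford algorithm and delete them. We may thus assume that model (5) has a strictly positive feasible solution.

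We call $v_k$ the *price* of node $k$ and $d_k(t)=t(b_k-a_kt)$ its *demand* at price $t$. The function $d_k$ is concave, vanishes at zero, and satisfies

$$d_k(\theta t)\le\theta d_k(t)\qquad\forall\theta\ge1,\ t\ge0. \tag{6}$$

An arc is *tight* if (5b) holds with equality. For a flow $f\in\mathbb Z_{\ge0}^E$ supported on tight arcs, let $n_k$ be the inflow minus the outflow at $k$. The *residual graph* of $(v,f)$ contains the tight arcs and the reversals of the arcs with positive flow.

Given a unit $\Delta>0$, the *ceiling* of node $k$ is

$$\beta_k=\max\{t\in[0,h_k]:d_k(t)\ge(n_k-1)\Delta\}. \tag{7}$$

Node $k$ is *short* if $v_k<h_k$ and $d_k(v_k)>n_k\Delta$. It is *spare* if $v_k\ge h_k$ or $d_k(v_k)\le(n_k-1)\Delta$. A node at its ceiling has $v_k=h_k$ or $d_k(v_k)=(n_k-1)\Delta$, so it is spare and not short.

**Algorithm 1** Ascending prices with unit $\Delta$

**Input:** an instance of model (5); $\Delta>0$.
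**Output:** prices $v$ and a flow $f$.

1. $f\leftarrow0$.
2. $v\leftarrow$ the componentwise largest vector with $v\le\beta$ that satisfies (5b), with equality wherever $f_{k,l}>0$.
3. If no node is short, return $(v,f)$.
4. Choose a short node $j$, a node $k$ with $v_k=\beta_k$, and a residual path from $k$ to $j$.
5. Push one unit of flow along this path, and go to Step 2.

In Step 5, node $k$ *sends* and node $j$ *receives*: $n_k$ falls by one and $n_j$ rises by one. All choices follow a fixed rule. Let $\nu(\Delta)$ be the number of pushes, where we allow the value $\infty$.

**Lemma 2.** *Algorithm 1 is well defined, and its prices are positive and nondecreasing. After Step 2,*

$$d_k(v_k)\ge(n_k-1)\Delta\qquad\forall k\in V. \tag{8}$$

*A node that has sent never receives afterwards.*

*Proof.* Every constraint in Step 2 has the form $v_l\le\pi v_k$ or $v_k\le\beta_k$. If the system has a positive solution, no cycle of constraints has product below one. Its largest solution is then $v_j=\min\pi\beta_k$, taken over all nodes $k$ and all products $\pi$ along paths from $k$ to $j$. Equality holds throughout a minimizing path. Such a path is therefore residual and starts at a node at its ceiling, as Step 4 requires.

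Initially, the ceilings are positive, so a small multiple of a positive feasible vector solves the system. Inequality (8) follows from concavity on $[0,\beta_k]$.

After a push, the old prices still satisfy (8) because the receiver was short. The new flow is also supported on their tight arcs. Hence the new ceilings exist, and the old prices solve the new system. Each new price lies between the old price and the new ceiling, so concavity preserves (8).

Finally, let $k$ send at price $t$, and let $n_k$ be its net inflow afterwards. If $t=h_k$, it is never short again. Otherwise, (7) gives $d_k\le n_k\Delta$ on $[t,h_k]$. It is then not short until $n_k$ next changes. That change must be another sending, to which the same argument applies. □

The next lemma shows that a long run reveals a constraint that can be fixed at equality.

**Lemma 3.** *Suppose Algorithm 1 returns $(v,f)$. Then $\Phi(v)\le\Phi^*+2N\Delta$. If $\nu(\Delta)>N^3$, then $O(N^3)$ further operations find an arc that is tight both at $v$ and at some optimal solution.*

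*Proof.* Let $v'$ be feasible and put $\rho_k=v'_k/v_k$. An arc $(k,l)$ that is tight at $v$ has $\rho_k\ge\rho_l$. Thus $\sum_kn_k(1-\rho_k)=\sum_{(k,l)}f_{k,l}(\rho_k-\rho_l)\ge0$. By convexity of $\Phi$,

$$\Phi(v')-\Phi(v)\ge2\sum_kd_k(v_k)(1-\rho_k)\ge2\sum_k\big(d_k(v_k)-n_k\Delta\big)(1-\rho_k). \tag{9}$$

If $\rho_k>1$, then $v_k<h_k$, and the summand on the right is nonnegative because $k$ is not short. If $\rho_k\le1$, the summand is at least $-\Delta$ by (8). This proves the first claim. It also shows that $\Phi(v')\ge\Phi(v)$ for every feasible $v'\ge v$.

The feasible set is closed under the componentwise maximum $\vee$ and minimum $\wedge$. Separability gives $\Phi(v\vee v^*)+\Phi(v\wedge v^*)=\Phi(v)+\Phi(v^*)$. If $v^*$ is optimal, then so is $v\wedge v^*$. We fix an optimal $v^*\le v$ and set $\rho_k=v_k^*/v_k\le1$.

A receiver has $n_j\ge0$ by Lemma 2, so the volume $\sum_k\max\{n_k,0\}$ never decreases. The number of units that a node receives is its largest net inflow, which is at most the final volume. If $\nu(\Delta)>N^3$, this volume therefore exceeds $N^2$. Cancel flow around undirected cycles of the support of $f$ until the support is a forest. This changes no $n_k$. The total flow is at least the volume, so some arc $(k_0,l_0)$ now carries more than $N$ units.

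Suppose this arc is not tight at $v^*$. Then $\rho_{l_0}<\rho_{k_0}\le1$. Let $T=\{k:\rho_k\le\rho_{l_0}\}$. Every arc entering $T$ is slack at $v^*$, and $v_k^*<h_k$ on $T$. Adding a small multiple of $v_k$ to $v_k^*$ for all $k\in T$ thus preserves feasibility. Optimality of $v^*$ and $v^*\le v$ give

$$\sum_{k\in T}d_k(v_k)\le\sum_{k\in T}v_k(b_k-a_kv_k^*)\le0.$$

By (8), $\sum_{k\in T}n_k\le N$. No arc that is tight at $v$ leaves $T$, so $f_{k_0,l_0}\le\sum_{k\in T}n_k\le N$, a contradiction. □

We now need a unit for which the run is long, but only polynomially so. Call $(\bar v,\bar f)$ a *$\Delta$-cover* if the following hold:

- $\bar v>0$ satisfies (5b), and $\bar f$ is an integral flow on its tight arcs;
- no node is short;
- every node is reachable from a spare node in the residual graph.

We do not require $\bar v\le h$. The output of Algorithm 1 is a $\Delta$-cover.

**Lemma 4.** *If $(\bar v,\bar f)$ is a $\Delta$-cover, then $v\le\bar v$ throughout the run with unit $\Delta$.*

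*Proof.* Consider the first iteration with $\max_kv_k/\bar v_k>1$, and let $T$ be the set of maximizers. For $k\in T$, there is a $t\le\bar v_k$ with $d_k(t)>(n_k-1)\Delta$. If $n_k\le0$, take $t=0$. Otherwise, take the earlier price at which its net inflow rose from $n_k-1$ to $n_k$.

Since $t\le\bar v_k<v_k\le h_k$, concavity and (8) give $d_k(\bar v_k)>(n_k-1)\Delta$. Node $k$ is not short in the cover, so integrality yields $n_k\le\bar n_k$. This inequality is strict if $k$ is spare in the cover.

By the choice of $T$, no arc tight at $v$ leaves $T$, and no arc tight at $\bar v$ enters $T$. Hence

$$0\le\sum_{k\in T}n_k\le\sum_{k\in T}\bar n_k\le0.$$

Equality holds throughout. So $T$ contains no spare node of the cover, and no flow of $\bar f$ leaves $T$. Then no residual arc of the cover enters $T$, which contradicts reachability. □

**Lemma 5.** *Suppose $\nu(\Delta)\le M$ for an integer $M$. Then*

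*(i) $\nu(\Delta')\le M$ for every $\Delta'\ge(M+1)\Delta$;*

*(ii) $\nu(\Delta/K)\le KN^2(M+1)$ for every positive integer $K$.*

*Proof.* Let $(\bar v,\bar f)$ be the output for $\Delta$. Then $\sum_k\max\{\bar n_k,0\}\le M$, and (8) gives $d_k(\bar v_k)\ge-(M+1)\Delta$.

(i) Let $\theta=\Delta'/\Delta$. By (6), $(\theta\bar v,\bar f)$ is a $\Delta'$-cover. Also, $\bar v$ solves the initial system for $\Delta'$. Lemmas 2 and 4 give $\bar v\le v\le\theta\bar v$ throughout the run with unit $\Delta'$. If $j$ is short in this run, then $\bar v_j<h_j$, so $d_j(\bar v_j)\le\bar n_j\Delta$. By (6),

$$n_j\Delta'<d_j(v_j)\le\frac{v_j}{\bar v_j}\,d_j(\bar v_j)\le\max\{\bar n_j,0\}\,\Delta'.$$

At this time, $n_j$ counts the units that $j$ has received. So $j$ receives at most $\max\{\bar n_j,0\}$ units in total, and summing over $j$ proves (i).

(ii) The pair $(\bar v,K\bar f)$ is a $(\Delta/K)$-cover, so $v\le\bar v$ throughout the run with unit $\Delta/K$. Fix an iteration and a short node $j$, and let $T=\{k:v_k=\bar v_k\}$. If $j\in T$, then $n_j\Delta/K<d_j(\bar v_j)\le\bar n_j\Delta$, and hence $n_j<KM$.

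Suppose $j\notin T$. No arc tight at $v$ leaves $T$, so $\sum_{k\notin T}n_k\le0$. A node $k\notin T$ with $n_k<0$ last sent at a price $t<\bar v_k\le h_k$. By concavity,

$$n_k\Delta/K=d_k(t)\ge\min\{0,d_k(\bar v_k)\}\ge-(M+1)\Delta.$$

It follows that $n_j\le(N-1)K(M+1)$. In either case, $j$ has received at most $NK(M+1)$ units after the push. □

**Theorem 1.** *An optimal solution of model (5) can be computed with $O(N^{13})$ arithmetic operations and comparisons, and no root extractions. For rational data, the algorithm is strongly polynomial.*

*Proof.* Let $M=N^3$. Call $\Delta$ *coarse* if $\nu(\Delta)\le M$, and *fine* otherwise. A run truncated after $M+1$ pushes distinguishes the two. The unit $\Delta_0=1+\max_k|b_k|h_k$ is coarse, since each node then receives at most once.

*Tests.* We never evaluate a ceiling. We store each price $\pi\beta_k$ as the pair $(\pi,k)$ and execute Step 2 by Bellman–Ford. Every decision is then a *test*: a first-order statement over the reals, from a fixed finite list, about $\Delta$ and a bounded number of computed quantities. A truncated run takes $O(N^6)$ operations and tests.

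By the Tarski–Seidenberg theorem [4], a test is decided with $O(1)$ arithmetic operations and comparisons. If one of its variables is left free, the set on which it holds has $O(1)$ boundary points. Being the $q$-th boundary point is again a first-order statement. We can therefore store such a point by its description and use it in further tests. Below, descriptions are nested only to a bounded depth, so each test still costs $O(1)$.

*Search.* Maintain $0\le\Delta^-<\Delta^+$, where $\Delta^+$ is coarse and $\Delta^-$ is zero or fine. Start with $(0,\Delta_0)$, and simulate the truncated run for an unspecified $\Delta\in(\Delta^-,\Delta^+)$. At each test, classify its boundary points in this interval as coarse or fine by separate truncated runs. Among these points and the two endpoints, some consecutive pair has the maintained property. Shrink the interval to this pair, so that the test is constant on it.

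After $O(N^{12})$ operations, the truncated run makes the same decisions on the whole open interval. There are two cases.

(i) The interval consists of coarse units and $\Delta^-=0$. All these runs end with the same flow and the same expressions $v_j=\pi_j\beta_{k(j)}$. As $\Delta\downarrow0$, each $\beta_k$ tends to $\max\{t\in[0,h_k]:d_k(t)\ge0\}$, which is $0$, $h_k$ or $b_k/a_k$. By Lemma 3, the limit of $v$ is optimal, and we return it.

(ii) Otherwise, set $\Delta_1=\Delta^+$ if the interval consists of fine units, and $\Delta_1=\min\{\Delta^+,2\Delta^-\}$ if it does not. Then $\Delta_1$ is coarse, and $[\Delta_1/2,\Delta_1]$ contains a fine unit. Put $\Delta_2=\Delta_1/(2M+2)$. By Lemma 5(i), $\Delta_2$ is fine. By Lemma 5(ii), $\nu(\Delta_2)=O(N^8)$. We run Algorithm 1 to completion with this unit and obtain an arc $(k,l)$ from Lemma 3.

In case (ii), substitute $v_k=\gamma v_l$, where $\gamma=\gamma_{k,l}$. This replaces $(a_l,b_l,h_l)$ by

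$$\big(a_l+\gamma^2a_k,\ \ b_l+\gamma b_k,\ \ \min\{h_l,h_k/\gamma\}\big).$$

The optimal value is unchanged. The final prices of the run give a positive feasible solution, so any loops are redundant. Among parallel arcs, we keep the strongest. We then recurse on $N-1$ nodes. With one node, no push occurs and case (i) applies. The total work is $O(N^{13})$.

At every stage, each gain is a product of $O(N)$ original gains and their reciprocals. Each node parameter is a sum of at most $N$ original parameters multiplied by such products. The other computed numbers are polynomially bounded integers, path products, or expressions of bounded size in these. For rational data, all of them have polynomial encoding length. □

It remains to handle the budget, which is where the square roots enter.

**Theorem 2.** *Let $\bar C=\max_jC_j$. The value $z_R$ and a maximizer of $\Psi$ are given by a formula of length polynomial in $|I|+m$. Its only root extractions are the square roots $r_j=\sqrt{\bar C/C_j}$, of which at most $m-1$ differ from one.*

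*Proof.* For $\alpha\in[0,\bar C]^J$, we have

$$\operatorname{top}_B(\alpha)=\min_{0\le\lambda\le\bar C}\Big\{\sum_j\max\{\alpha_j,\lambda\}-(m-B)\lambda\Big\}.$$

Write $\lambda=\bar Cs^2$. Lemma 1 gives $z_R=C(J)-\min_{0\le s\le1}G(s)$, where

$$G(s)=\min_{v\in[0,1]^J}\Big\{\sum_j\max\{C_j(1-v_j)^2,\bar Cs^2\}+2\sum_i\max_jw_{i,j}v_j\Big\}-(m-B)\bar Cs^2.$$

The function $G$ is continuous. It is convex in $s^2$, by joint convexity in $(v,\lambda)$.

If $v_j>\max\{0,1-r_js\}$, lowering $v_j$ to this value preserves the first sum and does not increase the second. With $J_s=\{j:r_js<1\}$, we may thus set $v_j=0$ outside $J_s$ and obtain

$$G(s)=\Phi^*(s)+C(J_s)+(B-|J_s|)\bar Cs^2. \tag{10}$$

Here $\Phi^*(s)$ is the value of model (5) on $V=I\cup J_s$ and $E=I\times J_s$, with

$$\gamma_{i,j}=w_{i,j},\qquad(a_i,b_i,h_i)=(0,-1,U_i),\qquad(a_j,b_j,h_j)=(C_j,C_j,1-r_js).$$

Its optimal solution $v(s)$ is unique, since the objective is strictly convex in the facility prices and these determine the user prices. Consequently, $v(s)$ is continuous wherever $J_s$ is locally constant.

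The algorithm of Theorem 1 uses $h$ only in tests and in affine expressions. Each of its decisions, including the choice of $J_s$, is therefore a test with $s$ as one more variable. On an interval where all decisions are constant, it returns $v(s)$ as an affine function and $G(s)$ as a polynomial of degree at most two. The coefficients are computed arithmetically from the data and the $r_j$.

For a described point $s\in(0,1)$, we can run the algorithm immediately to the right of $s$. To do so, we replace each test by the statement that it holds on $(s,s+\varepsilon)$ for some $\varepsilon>0$. The left side is analogous. The run to the right gives the sign of the right derivative of $G$. If it is nonnegative, $G$ is nondecreasing on $[s,1]$. Otherwise, $G$ is nonincreasing on $[0,s]$.

Now simulate the algorithm for an unspecified $s\in(0,1)$. At the boundary points of each test, use this sign to shrink the interval while keeping a minimizer of $G$ in its closure. This at most squares the operation count. At the end, $G$ is a known polynomial $g$ on an interval $[s^-,s^+]$ that contains a global minimizer.

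The endpoints are known only by description, so we must still express the answer arithmetically. If $g$ is constant, it gives the value. The affine map $v(s)$ is then optimal on $[s^-,s^+]$, and we select a point from it as follows. On $[0,1]$, the conditions $v(s)\in[0,1]^J$ and the choice of the maximizing $j$ for each user change only at roots of linear equations. The same holds for the order of the numbers $(1-v_j(s))/r_j$, which determines $\operatorname{top}_B$. So $\Psi(v(s))$ is piecewise quadratic with polynomially many arithmetically computable breakpoints, and we maximize it piece by piece.

If $g$ is not constant, let $s_0$ minimize it on $[s^-,s^+]$. If $s_0$ is the vertex of $g$, or $0$, or some $1/r_j$, it is computed directly. Otherwise, run the algorithm on both sides of $s_0$. The two affine maps for $v$ must differ, since otherwise $G=g$ near its minimizer $s_0$, making $s_0$ the vertex. By continuity, the maps agree at $s_0$. Thus $s_0$ solves a nontrivial linear equation with computed coefficients. Substitution gives $z_R$ and the maximizer $v(s_0)$. □

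The maximizer is a short certificate: substituting it into (4) verifies the bound in one pass over the data. For $B=m$, we can take $s=0$, which gives the following.

**Corollary 1.** *If $B=m$, then $z_R$ has a formula of polynomial length without roots. For rational data, it is computable in strongly polynomial time.*

## 4. Impossibility Results

Both results of this section use a standard consequence of Galois theory.

**Lemma 6.** *Suppose a formula with at most $q$ root extractions on each input computes a function $z$ of real parameters $e$ on an open ball. On a smaller ball, $z$ is analytic, and $z$ and its partial derivatives lie in a finite extension $F$ of $\mathbb C(e)$ with the following property. For every finite Galois extension $H/\mathbb C(e)$, its group has a chain of subgroups $\Gamma_0\supseteq\dots\supseteq\Gamma_q$, starting with the whole group, in which each is normal in its predecessor with cyclic quotient and $\Gamma_q$ fixes $H\cap F$.*

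*Proof.* The finitely many leaves of the tree partition the ball into semialgebraic sets, one of which has an interior point. Semialgebraic functions are analytic on a dense open set [4], so all intermediate results on this branch are analytic on a smaller ball. They lie in a tower $\mathbb C(e)=F_0\subseteq\dots\subseteq F_q=F$, where each step adjoins at most one radical. Each step is cyclic because $\mathbb C$ contains the roots of unity.

Take $\Gamma_t=\operatorname{Gal}(HF_t/F_t)$, restricted to $H$. These groups have the stated properties. Differentiating the minimal polynomial of $z$ shows that its partial derivatives lie in $\mathbb C(e,z)\subseteq F$. □

**Theorem 3.** *Let $1\le B<m\le|I|$. Every formula for $z_R$ needs at least $m-1$ root extractions, of any orders, on some instance for which model (1) is feasible.*

*Proof.* Splitting a user into identical smaller users does not change $\Psi$, so we may take $I=J$. Let $\omega=1/(4m)$ and $U_i=2\omega$, with $P_{i,i}=1/2$ and $P_{i,j}=1/4$ for $j\ne i$. Let $C$ range over a small ball around $(1,\dots,1)$. Any one facility can hold all users, so model (1) is feasible.

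Put $\sigma=\sum_jC_j^{-1/2}$ and

$$x_{j,j}=1,\qquad y_j=\frac{B}{\sigma\sqrt{C_j}},\qquad v_j=1-\frac{\omega\sigma}{B\sqrt{C_j}},$$

with all other entries of $x$ zero. On a small enough ball, $y_j<1$ and $1/2<v_j<1$. Thus $(x,y)$ is feasible for model (3), and $\max_jw_{i,j}v_j=\omega v_i$. The objective (3a) and $\Psi(v)$ coincide, so Lemma 1 gives

$$z_R=C(J)-2m\omega+\frac{\omega^2\sigma^2}{B}.$$

The field $H=\mathbb C(C_1,\dots,C_m,\sigma^2)$ lies in the extension generated by all $\sqrt{C_j}$, whose automorphisms are the sign changes. Only the identity and the change of all signs fix $\sigma^2$. So $H$ is Galois with group $(\mathbb Z/2)^{m-1}$. In Lemma 6, we have $H\subseteq F$, and hence $\Gamma_q$ is trivial. Each cyclic quotient has order at most two, which gives $q\ge m-1$. □

For the second result, we use Harris's uniform position lemma. If an irreducible, possibly singular curve of degree $d$ in complex projective three-space lies in no plane, then the Galois group of its intersection with a generic plane is the full symmetric group $S_d$. See [1, Chapter III, §1] for the monodromy statement and [8] for its identification with the Galois group.

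**Theorem 4.** *For $|I|=m=6$ and $B=4$, no formula computes $z_R^+$, even on the instances for which model (1) is feasible and $D\le C(J_L)$.*

*Proof.* There are three districts $p=1,2,3$. Each has a small facility of capacity $1$, a large facility of capacity $2$, and two users. All demands are $U_i=2$, and the weights $w_{i,j}$ are as follows.

| User of district $p$ | Own small facility | Own large facility | Other facilities |
|---|---|---|---|
| first | $e_p$ | $e_p$ | $e_p/2$ |
| second | $3\eta_p$ | $2\eta_p$ | $\eta_p$ |

Fix distinct, sufficiently small $\eta_p>0$, and let $e$ range over a small ball around $(1,1,1)$. Assigning all users to their own large facility is feasible for model (1), and $D<7=C(J_L)$.

The numbers $\kappa_p=2\eta_p-\eta_p^2$ are distinct. Let $\lambda>\max_p\kappa_p$ be the unique solution of

$$\sum_{p=1}^3\frac{e_p}{\sqrt{\lambda-\kappa_p}}=7. \tag{11}$$

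Define $y_p=e_p/\sqrt{\lambda-\kappa_p}-2$, $u_p=\sqrt{\lambda-\kappa_p}+\eta_p$ and $v_p=1-u_p$. Then $\sum_py_p=1$, and $(y_p,u_p,\lambda)$ is close to $(1/3,\,3/7,\,9/49)$.

Open each large facility fully, and open small facility $p$ to the extent $y_p$. Assign to this small facility the fraction $y_p$ of its second user and the fraction $y_p(u_p-3\eta_p)/e_p\in(0,y_p)$ of its first. The remainders go to the district's large facility. The resulting loads are $u_py_p$ and $2u_p$, so this solution satisfies (3b)–(3d) and (1e).

At this point, for a facility $j$ in district $p$, the derivatives of (3a) in $x_{i,j}$ and $y_j$ are $-2w_{i,j}v_p$ and $-C_ju_p^2$. Choose the following nonnegative multipliers:

- $2e_pv_p$ and $4\eta_pv_p$ for the assignment constraints of the two users;
- $2\eta_pv_p$ for the constraint linking the second user to its small facility;
- $\lambda$ for the budget, and $2u_p^2-\lambda$ for the upper bound on $y$ at the large facility.

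Stationarity in the opening variable of a small facility is the identity $u_p^2+2\eta_pv_p=\lambda$. Stationarity in the other positive variables is immediate. Assignments between districts have nonnegative reduced costs because $v_{p'}\le2v_p$. The Karush–Kuhn–Tucker conditions hold, so the solution is optimal by convexity. Its value is

$$z_R^+=9-7\lambda+2\sum_{p=1}^3e_p\big(\sqrt{\lambda-\kappa_p}-1+\eta_p\big).$$

By (11), the partial derivative of the right side in $\lambda$ vanishes. Hence $\partial z_R^+/\partial e_p=2(\sqrt{\lambda-\kappa_p}-1+\eta_p)$. If a formula exists, then the field $F$ of Lemma 6 contains each $\xi_p=(\lambda-\kappa_p)^{-1/2}$.

The point $\xi$ lies on the generic plane $\sum_pe_p\xi_p=7$ and on the projective closure $X$ of the curve

$$\xi_1^{-2}+\kappa_1=\xi_2^{-2}+\kappa_2=\xi_3^{-2}+\kappa_3.$$

Since the $\kappa_p$ are distinct, the three square roots $\sqrt{\lambda-\kappa_p}$ generate an extension of $\mathbb C(\lambda)$ of degree eight. So $X$ is irreducible, with this function field. On its normalization, $\xi_p$ has exactly four poles, all simple and all above $\lambda=\kappa_p$. These three sets of poles are disjoint. Thus $X$ lies in no plane, and a generic linear form has twelve poles, so $X$ has degree twelve.

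Let $H$ be generated over $\mathbb C(e)$ by the twelve intersection points. Its group is $S_{12}$ by the uniform position lemma. The alternating group $A_{12}$ equals its own commutator subgroup, so every group in the chain of Lemma 6 contains it. Therefore $\Gamma_q$ fixes none of the twelve points. But it fixes $\xi$, a contradiction. □

The optimal solutions in this proof assign every user fully. Theorem 4 therefore also holds when (1d) is imposed, that is, for the full perspective relaxation of model (1).

## 5. Conclusions

An analytical bound for model (1) need not discard any discounting factors. The relaxation (3) retains all of them, dominates the bound of [13], and has a formula of polynomial length. For $B<m\le|I|$, exactly $m-1$ root extractions are necessary and sufficient. Restoring the linking constraints can make the value unsolvable by radicals.

These results concern the existence of formulas. A crude count gives length $O((|I|+m)^{26})$ in Theorem 2, and we report no computational experiments. In practice, any approximate maximizer of $\Psi$ already yields a valid bound through (4). Two questions remain: whether the exponent can be made small, and whether Theorem 1 extends to inequalities $v_k\ge\gamma_{k,l}v_l+c_{k,l}$ with constant terms.

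## References

[1] Arbarello, E., Cornalba, M., Griffiths, P.A., Harris, J., 1985. Geometry of algebraic curves, Volume I. Springer, New York.

[2] Argyriou, A., Foygel, R., Srebro, N., 2012. Sparse prediction with the $k$-support norm, in: Advances in Neural Information Processing Systems 25.

[3] Bajaj, C., 1988. The algebraic degree of geometric optimization problems. Discrete & Computational Geometry 3, 177–191.

[4] Bochnak, J., Coste, M., Roy, M.F., 1998. Real algebraic geometry. Springer, Berlin.

[5] Cui, B., Li, H., Miao, X., 2026. Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465.

[6] Dadush, D., Koh, Z.K., Natura, B., Olver, N., Végh, L.A., 2024. A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column, in: Proceedings of the 56th Annual ACM Symposium on Theory of Computing.

[7] Günlük, O., Linderoth, J., 2010. Perspective reformulations of mixed integer nonlinear programs with indicator variables. Mathematical Programming 124, 183–205.

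[8] Harris, J., 1979. Galois groups of enumerative problems. Duke Mathematical Journal 46, 685–724.

[9] Megiddo, N., 1979. Combinatorial optimization with rational objective functions. Mathematics of Operations Research 4, 414–424.

[10] Olver, N., Végh, L.A., 2020. A simpler and faster strongly polynomial algorithm for generalized flow maximization. Journal of the ACM 67. arXiv:1611.01778.

[11] Orlin, J.B., 1993. A faster strongly polynomial minimum cost flow algorithm. Operations Research 41, 338–350.

[12] Schmidt, M., Singh, B., 2024. The balanced facility location problem: Complexity and heuristics. Optimization Online.

[13] Schmitt, C., Singh, B., 2024. An analytical lower bound for a class of minimizing quadratic integer optimization problems. Optimization Online.

[14] Schmitt, C., Singh, B., 2024. Quadratic optimization models for balancing preferential access and fairness: Formulations and optimality conditions. INFORMS Journal on Computing. doi:10.1287/ijoc.2022.0308.

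[15] Singh, B., 2025. Supermodularity, curvature, and convex relaxations in a class of quadratic binary optimization problems. Optimization Online.

[16] Végh, L.A., 2014. Concave generalized flows with applications to market equilibria. Mathematics of Operations Research 39, 573–596.

[17] Végh, L.A., 2016. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. SIAM Journal on Computing 45, 1729–1761.

[18] Végh, L.A., 2017. A strongly polynomial algorithm for generalized flow maximization. Mathematics of Operations Research 42, 179–211.
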